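\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Exact Silhouette Stability for Topological Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Topological treatment effects are contrasts of power-weighted silhouettes $\Phi_r(D)$ of persistence diagrams. \citet{sd-uq} proved $\|\Phi_r(D)-\Phi_r(D')\|_\infty\le(1+2r)W_1(D,D')$ for $r\ge1$ and used it to carry diagram error into prediction bands. We find the exact Lipschitz constant of $\Phi_r$ for every $r\ge1$, every Wasserstein order $p\in[1,\infty]$, and every bound on the number of bars. The optimal $W_1$ constant is $(r+1)^2/(4r)$. Moreover, $W_1$ can be replaced by the smaller distance $W_r$, with constant at most $(r+1)/2$, whereas $\Phi_r$ is discontinuous in $W_p$ for every $p>r$. On diagrams with at most $N$ bars, the exact bottleneck constant has order $N^{1/r}$; the earlier bounds give order $N$. We also prove a sharp H\"older bound for $0<r<1$ and characterize the nondecreasing weights whose silhouettes are $W_p$-Lipschitz for finite $p$. The exact constant gives inflated confidence bands for average and conditional effects and inflated prediction bands for individual effects. In the worst case no procedure, at any sample size, can add less width.
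\end{abstract}

\section{Introduction}
\label{sec:intro}

A treatment can change the shape of an outcome, for instance the arrangement of lesions in a scan or the loops in a point cloud. \citet{kim-lee} made such changes accessible to causal inference. They summarize each potential outcome by the power-weighted silhouette $\Phi_r$ of its persistence diagram \citep{chazal}, and call the mean contrast of the two curves the topological average treatment effect (TATE). \citet{sd-uq} added confidence bands for its conditional version (CTATE) and conformal prediction bands for the individual effect (ITTE).

These bands describe the diagrams that were actually computed. When the outcome is digitized, subsampled, or measured with noise, those diagrams differ from the ones of scientific interest, and recruiting more units does not reduce the difference. A band for the exact effect must therefore be widened. The amount is set by a stability inequality, which converts a distance between diagrams into a uniform distance between silhouettes.

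\citet[Theorem 5.3]{kim-lee} gave such an inequality for the $1$-Wasserstein distance, with a constant that in general depends on the lifetimes in the diagrams. \citet[Theorem 11]{sd-uq} removed that dependence and obtained
\begin{equation}\label{eq:old}
 \|\Phi_r(D)-\Phi_r(D')\|_\infty\le(1+2r)\,W_1(D,D'),\qquad r\ge1.
\end{equation}
This is the strongest earlier bound we know of, and it is the theorem we improve. Its main weakness is that $W_1$ adds up the displacements of all bars, including the many short bars that a large exponent is meant to suppress. For diagrams with at most $N$ bars, the metric conversion of \citet[Lemma 6.7 and Proposition 6.8]{sd-framework}, applied to \eqref{eq:old}, gives the bottleneck constant $2N(1+2r)$.

Our main result is an exact formula. Put
\begin{equation}\label{eq:kappa}
 \kappa_+=\frac{(r+1)^2}{4r},\qquad
 \kappa_-=\kappa_+\left(\frac{r-1}{r+1}\right)^{1-1/r},
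\end{equation}
with $\kappa_-=1$ at $r=1$. For $r\ge1$, $1/p+1/q=1$, and $N\ge2$, the $W_p$-Lipschitz constant of $\Phi_r$ on diagrams with at most $N$ bars equals
\begin{equation}\label{eq:K}
 K_{r,p,N}=\Bigl\|\bigl(\kappa_+,\ (N-1)^{(1/r-1/p)_+}\,\kappa_-\bigr)\Bigr\|_q
\end{equation}
(Theorem~\ref{thm:main}). At $p=1$ this lowers the constant in \eqref{eq:old} by a factor between three and eight. More importantly, $N$ drops out for every $p\le r$, so that all finite diagrams satisfy
\begin{equation}\label{eq:critical}
 \|\Phi_r(D)-\Phi_r(D')\|_\infty
 \le\frac{r+1}{2}\left(\frac{r+1}{2r}\right)^{1/r}W_r(D,D').
\end{equation}
For $r>1$ the ratio $W_1/W_r$ is unbounded, so no change of constant in \eqref{eq:old} would give \eqref{eq:critical}. The order $p=r$ is the largest possible. At $p=\infty$ the constant is $\kappa_++\kappa_-(N-1)^{1/r}$.

The proof moves the bars along a matching and differentiates the silhouette. Straight-line interpolation is a familiar device in stability proofs; see, for example, \citet{skraba-turner}. The new step is a joint estimate for the two ways in which a silhouette value can rise: a bar can grow or slide, or a bar whose tent lies below the current value can shrink and give up weight. The first effect is controlled in $\ell^1$ and the second in the norm dual to $\ell^r$. They share one budget, $\kappa_++\kappa_-$, and this single inequality yields every case of \eqref{eq:K}.

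Related stability results concern other summaries or other norms. \citet[Theorem 3.1]{divol-polonik} bound unnormalized weighted representations in $W_p$, with constants involving total persistence, and their Remark 3.3 explains why some dependence on the diagrams is to be expected there. \citet{chung-lawson} use normalization to improve the stability of persistence curves. \citet[Proposition A.18]{fanning-aktas} show that silhouettes with values in $L^s(\mathbb R)$, $s<\infty$, are never $W_1$-Lipschitz, and they take the Lipschitz property in $L^\infty$ as a hypothesis. Theorem~\ref{thm:weights} decides when that hypothesis holds for nondecreasing weights of the lifetime.

On the inferential side, we insert \eqref{eq:K} into the inflation argument of \citet[Theorem 12]{sd-uq} and prove a matching lower bound for arbitrary procedures. We leave their multiplier and conformal calibrations unchanged. As in their work, a bound on the diagram error has to be supplied by the analyst, and our optimality statements concern the worst case.

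Section~\ref{sec:setup} fixes the representation and the targets. Section~\ref{sec:exact} states the exact constant, and Section~\ref{sec:extensions} treats bounded total persistence, small exponents, and general weights. Section~\ref{sec:bands} turns to bands, and Section~\ref{sec:conclusion} concludes. Notation, proofs, and a summary of scope are in the appendices.

\section{Problem setup and estimands}
\label{sec:setup}

We first describe diagrams, silhouettes, and distances, and then the exact and approximate causal targets. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, and $q$ is always the conjugate exponent of $p$.

\subsection{The topological representation}

A diagram is a finite multiset of bars $(b,e)$ with $-\infty<b<e<\infty$. Let $\cD$ be the set of all diagrams and $\cD_N$ the set of those with at most $N$ bars. We describe a bar by its midpoint $m=(b+e)/2$ and its \emph{height} $h=(e-b)/2$. Its tent is $\lambda(t)=(h-|t-m|)_+$. For $r>0$ the silhouette is
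\[
 \Phi_r(D)(t)=\frac{\sum_jh_j^r\lambda_j(t)}{\sum_jh_j^r},
 \qquad \Phi_r(\varnothing)=0.
\]
Weighting by lifetimes $2h_j$ gives the same curve. Supremum norms of curves are taken over $\mathbb R$. All upper bounds then hold on a compact filtration interval $T$, and the examples showing that constants are sharp can be centered at any $t_0\in T$.

A matching of $D$ and $D'$ pairs some bars of $D$ bijectively with some bars of $D'$, and pairs every other bar $(m,h)$ with its diagonal point $(m,0)$. The $j$th pair has the usual $\ell^\infty$ cost,
\[
 c_j=\max\{|b_j-b_j'|,|e_j-e_j'|\}=|m_j-m_j'|+|h_j-h_j'|.
\]
Thus $\|\lambda_j-\lambda_j'\|_\infty\le c_j$. For $0<p\le\infty$, let $W_p(D,D')$ be the minimum of $\|c\|_p$ over matchings. It is nonincreasing in $p$, and $W_\infty$ is the bottleneck distance. Orders below one appear only in Proposition~\ref{prop:small}.

\subsection{Exact and approximate targets}

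A unit has covariates $X$, a treatment $A\in\{0,1\}$, exact potential diagrams $D^0,D^1$, and approximations $\widetilde D^0,\widetilde D^1$. We observe independent copies of $(X,A,\widetilde D^A)$. The ITTE, TATE, and CTATE are
\[
 \delta=\Phi_r(D^1)-\Phi_r(D^0),\qquad
 \psi=E\delta,\qquad
 \tau(\cdot,x)=E(\delta\mid X=x).
\]
Replacing $D^a$ by $\widetilde D^a$ defines $\widetilde\delta$, $\widetilde\psi$, and $\widetilde\tau$. Conditional expectations at $x$ refer to one fixed regular conditional law of the four diagrams. The supremum norms of the silhouettes are assumed integrable under each law used. In prediction statements, $\delta$ and $\widetilde\delta$ belong to a new unit.

\section{The exact Wasserstein stability constant}
\label{sec:exact}

Section~\ref{subsec:main} states the main theorem and the threshold at $p=r$. Section~\ref{subsec:data} compares the constants with \eqref{eq:old} and expresses the bound in terms of the data.

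\subsection{All orders and all diagram sizes}\label{subsec:main}

\begin{theorem}[Exact stability of the power silhouette]\label{thm:main}
Let $r\ge1$, $1\le p\le\infty$, and $N\ge2$. For every $D\in\cD_N$, $D'\in\cD$, and $t\in\mathbb R$,
\begin{equation}\label{eq:one-sided}
 \Phi_r(D')(t)-\Phi_r(D)(t)\le K_{r,p,N}\,W_p(D,D').
\end{equation}
Furthermore,
\begin{equation}\label{eq:exact}
 \sup_{\substack{D,D'\in\cD_N\\ D\ne D'}}
 \frac{\|\Phi_r(D)-\Phi_r(D')\|_\infty}{W_p(D,D')}=K_{r,p,N}.
\end{equation}
\end{theorem}

Appendices~\ref{app:sensitivity}--\ref{app:extremal} contain the proof. Inequality \eqref{eq:one-sided} restricts only the size of $D$. New bars, however numerous, cannot raise the silhouette by more than the stated amount, although they can lower it by diluting the weights. The omitted case $N=1$ concerns single tents, for which the supremum in \eqref{eq:exact} is one.

For $r>1$ the extremal configuration has one bar centered at $t$ that carries the fraction $(r+1)/(2r)$ of the weight. The remaining weight lies away from $t$. It sits on one bar if $p\le r$ and is shared equally among $N-1$ bars if $p>r$.

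\begin{corollary}[The stability threshold]\label{cor:threshold}
Let $r>0$ and $1\le p\le\infty$. If $p\le r$, then $\Phi_r$ is $W_p$-Lipschitz on $\cD$, with optimal constant $K_{r,p}=\|(\kappa_+,\kappa_-)\|_q$. In particular,
\[
 K_{r,1}=\frac{(r+1)^2}{4r},\qquad
 K_{r,r}=\frac{r+1}{2}\left(\frac{r+1}{2r}\right)^{1/r}.
\]
If $p>r$, then $\Phi_r$ is $W_p$-discontinuous on $\cD$ at every nonempty diagram.
\end{corollary}

The proof is in Appendix~\ref{app:extremal}. The discontinuity comes from adding many short bars, an obstruction already noted for the bottleneck distance by \citet{divol-polonik} and \citet{sd-uq}. The corollary shows that Lipschitz stability holds at every order where this obstruction is absent.

\subsection{Size of the improvement}\label{subsec:data}

Table~\ref{tab:constants} evaluates the formulas. At $r=3$, the exponent of the clinical application in \citet{sd-uq}, the bottleneck constant for one hundred bars falls from $1400$ to about $5.22$.

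\begin{table}[ht]
\centering\small
\caption{Constants obtained from \eqref{eq:old} and exact constants, rounded.}
\label{tab:constants}
\begin{tabular}{@{}rrrrrr@{}}
\toprule
&\multicolumn{2}{c}{$W_1$}&$W_r$&\multicolumn{2}{c}{$W_\infty$, $N=100$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-4}\cmidrule(l){5-6}
$r$&Earlier&Exact&Exact&Earlier&Exact\\
\midrule
1&3&1.000&1.000&600&100.00\\
2&5&1.125&1.299&1000&7.59\\
3&7&1.333&1.747&1400&5.22\\
5&11&1.800&2.709&2200&5.06\\
\bottomrule
\end{tabular}
\end{table}

The gain carries over to images and other filtered complexes. Let $F,G$ be real functions on the $n$ cells of a finite CW complex, each nondecreasing along the face relation. \citet[Theorem 4.7]{skraba-turner} prove that their sublevel diagrams satisfy $W_p\le\|F-G\|_p$, where the norm sums over cells. Their $\ell^p$ matching cost dominates ours. A matching of finite cost pairs essential classes with each other, so the inequality survives their deletion. For the resulting diagrams in any fixed degree, and $r\ge1$, Corollary~\ref{cor:threshold} gives
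\[
 \|\Phi_r(D_F)-\Phi_r(D_G)\|_\infty\le K_{r,r}\|F-G\|_r .
\]
An error of $\varepsilon$ in every cell thus costs at most $K_{r,r}n^{1/r}\varepsilon$. The same route through \eqref{eq:old} gives $(1+2r)n\varepsilon$.

\section{Total persistence, small exponents, and general weights}
\label{sec:extensions}

Three situations fall outside Theorem~\ref{thm:main}. The number of bars may be unbounded while $p>r$ (Section~\ref{subsec:total}), the exponent may be below one (Section~\ref{subsec:small}), or the weight may not be a power (Section~\ref{subsec:weights}). Appendix~\ref{app:extensions} proves the three results.

\subsection{Bounded total persistence}\label{subsec:total}

Diagrams of Lipschitz functions often satisfy a bound on total persistence but none on cardinality \citep{csehm}. Combining \eqref{eq:critical} with the interpolation idea of that paper gives the optimal modulus of continuity.

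\begin{proposition}[H\"older stability above the threshold]\label{prop:total}
Let $r\ge1$ and $0<k<r<p\le\infty$, and define $\vartheta\in(0,1)$ by $1/r=(1-\vartheta)/k+\vartheta/p$. If $D$ and $D'$ both satisfy $\sum_jh_j^k\le M$, then
\[
 \|\Phi_r(D)-\Phi_r(D')\|_\infty
 \le K_{r,r}\,(2M)^{(1-\vartheta)/k}\,W_p(D,D')^{\vartheta}.
\]
For each $M>0$, no H\"older bound with a larger exponent holds on this class.
\end{proposition}

For the bottleneck distance the exponent is $1-k/r$.

\subsection{Exponents below one}\label{subsec:small}

The CT-slice experiment of \citet{kim-lee} uses $r=0.1$, a value that \citet{sd-uq} point out is not covered by \eqref{eq:old}. Here the silhouette is not Lipschitz even on $\cD_2$, and the next bound is the correct substitute.

\begin{proposition}[Sharp stability for small exponents]\label{prop:small}
Let $0<r<1$. For diagrams whose heights are at most $R$,
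\[
 \|\Phi_r(D)-\Phi_r(D')\|_\infty\le R^{1-r}\,W_r(D,D')^r,
\]
and the constant is optimal. If the diagrams also lie in $\cD_N$, $N\ge2$, and $1\le p\le\infty$, then the optimal H\"older exponent with respect to $W_p$ is $r$. The corresponding optimal constant lies between $(N-1)^{1-r/p}R^{1-r}$ and $(2N)^{1-r/p}R^{1-r}$.
\end{proposition}

\subsection{General weights}\label{subsec:weights}

Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, and set $\omega(0)=0$. Define $\Phi_\omega$ as we defined $\Phi_r$, with $\omega(h_j)$ in place of $h_j^r$.

\begin{theorem}[Characterization of stable weights]\label{thm:weights}
For $1\le p<\infty$, put $\rho=\omega^{1/p}$ and
\[
 L=\sup_{H>0}\frac{H}{\rho(H)}\,\Lip\bigl(\rho|_{[0,H]}\bigr)\in[1,\infty].
\]
The optimal Lipschitz constant $K$ of $\Phi_\omega$ on $(\cD,W_p)$ satisfies
\[
 \tfrac29\,pL\le K\le1+pL.
\]
In particular, $\Phi_\omega$ is $W_p$-Lipschitz if and only if $L<\infty$.
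\end{theorem}

For $\omega(h)=h^r$ we have $L=r/p$ when $p\le r$ and $L=\infty$ otherwise. Every bounded weight has $L=\infty$, so a Lipschitz bound for such a weight needs a restriction on the diagrams.

\section{Optimal inflation of confidence and prediction bands}
\label{sec:bands}

We now return to treatment effects. Fix $r\ge1$, $1\le p\le\infty$, and $N\ge2$, and write $K=K_{r,p,N}$. If $p>r$, assume that all exact and approximate diagrams lie in $\cD_N$. If $p\le r$, their sizes are unrestricted. A band $C$ covers a curve if it contains the curve at every $t\in T$. Given $\varepsilon_0,\varepsilon_1>0$, let $C^+$ be obtained by moving each boundary of $C$ outward by $K(\varepsilon_0+\varepsilon_1)$. Put $Z_a=W_p(D^a,\widetilde D^a)$.

\begin{theorem}[Coverage of the exact targets]\label{thm:inflation}
Let $C$ be any random band. Each hypothesis on $Z_a$ below is imposed for $a=0,1$.
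\begin{enumerate}[label=\textup{(\roman*)}]
\item If $EZ_a\le\varepsilon_a$, then $C^+$ covers $\psi$ whenever $C$ covers $\widetilde\psi$.
\item If $E(Z_a\mid X=x)\le\varepsilon_a$, then $C^+$ covers $\tau(\cdot,x)$ whenever $C$ covers $\widetilde\tau(\cdot,x)$.
\item If $P(Z_a>\varepsilon_a)\le\gamma_a$ for the new unit, and $C$ covers $\widetilde\delta$ with probability at least $1-\alpha$, then $C^+$ covers $\delta$ with probability at least $1-\alpha-\gamma_0-\gamma_1$.
\end{enumerate}
\end{theorem}

One may take for $C$ the multiplier bands or the conformal band of \citet{sd-uq}, under their assumptions. Part (iii) with $p=1$ and $1+2r$ in place of $K$ is the effect-band statement of their Theorem 12. Taking $p=r$ weakens its hypothesis and reduces its inflation at the same time. The next result shows that a different construction cannot do better.

\begin{theorem}[Unavoidable width]\label{thm:lower}
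Let $0<K'<K$, $t_0\in T$, and $0<\alpha<1/2$. There are two laws, each with randomized treatment, diagrams in $\cD_N$, and $Z_a\le\varepsilon_a$ surely, with the following property. Consider any sample size and any band computed from the observed sample and the covariates of a new unit. Suppose that it covers a specified one of $\psi$, $\tau(\cdot,x)$, $\delta$ with probability at least $1-\alpha$ under both laws. Then, with probability at least $1-2\alpha$, its full width at $t_0$ is at least $2K'(\varepsilon_0+\varepsilon_1)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:bands}. Under the two laws, the approximate targets are one and the same deterministic curve, which a band of width zero covers. All of the width is therefore due to diagram error, and $K$ cannot be lowered in any part of Theorem~\ref{thm:inflation}.

\section{Conclusion}
\label{sec:conclusion}

The exponent of a silhouette determines which diagram errors it tolerates: $\Phi_r$ is Lipschitz in $W_p$ exactly when $p\le r$. Formula \eqref{eq:K} gives the constant on both sides of this threshold. It is also the exact worst-case cost of diagram approximation for TATE, CTATE, and ITTE bands.

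Two questions remain: 1.\ the exact H\"older constant on $\cD_N$ for $r<1$, which Proposition~\ref{prop:small} locates within a factor of four, and 2.\ the smallest inflation when the law of the measurement error is known, so that some of the bias may be correctable.

\appendix

\section{Notation}
\label{app:notation}

\begin{center}
\begin{tabular}{p{0.2\textwidth}p{0.7\textwidth}}
\toprule
Symbol & Meaning\\
\midrule
$m_j,h_j,\lambda_j$ & Midpoint, height, and tent (or tent value) of bar $j$.\\
$w_j$ & Normalized weight $h_j^r/\sum_ih_i^r$.\\
$c_j$ & Cost of pair $j$ in a matching.\\
$q,\ r'$ & Conjugate exponents of $p$ and $r$.\\
$\nu$ & The factor $(N-1)^{(1/r-1/p)_+}\ge1$ in \eqref{eq:K}.\\
$\sigma_j^+,\ \sigma_j^-$ & Rates bounding the gain from growing or sliding, and from shrinking, bar $j$.\\
\bottomrule
\end{tabular}
\end{center}

Two functions on $[0,1]$ recur in the proofs:
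\[
 f(w)=w+rw(1-w),\qquad g(w)=r\,w^{1+1/r}(1-w)^{1-1/r},
\]
with $g(w)=w^2$ at $r=1$. Differentiating $f$ and $\log g$ shows that, for $r\ge1$, both are maximized at the same point $w_*=(r+1)/(2r)$. The maxima are
\begin{equation}\label{eq:maxima}
 f(w_*)=\kappa_+,\qquad g(w_*)=\kappa_- .
\end{equation}
By \eqref{eq:kappa}, $\kappa_+\ge1$ and $\kappa_+\ge\kappa_-$, and both constants are continuous in $r\in[1,\infty)$.

\section{Deferred Statements and Proofs}
\label{app:proofs}

\subsection{The joint sensitivity bound}\label{app:sensitivity}

We begin with a scalar inequality, to which the estimate for an arbitrary diagram will reduce.

\begin{lemma}[A two-variable inequality]\label{lem:scalar}
Let $r>1$, $u>0$, $v\ge0$, and $u+v\le1$. Put $G=r\,u^{1+1/r}v^{1-1/r}$. Then
\[
 G\le\kappa_-,\qquad 1-v+ru(1-u)+G\le\kappa_++\kappa_- .
\]
\end{lemma}

\begin{proof}
We need two lower bounds on $\kappa_-$. First, $\kappa_-\ge g(1/2)=r/4$. Second, the inequality $\exp(y)\ge\mathrm e\,y$ at $y=(\log5)/r$ gives
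\[
 \kappa_-\ge g(5/6)=\tfrac5{36}\,r\,5^{1/r}
 \ge\tfrac5{36}\,\mathrm e\log5>\tfrac5{36}(2.7)(1.6)=\tfrac35 .
\]

By homogeneity, $G=(u+v)^2g\{u/(u+v)\}\le\kappa_-(u+v)^2$, which proves the first claim. With $z=1-u-v\in[0,1-u]$, the left side of the second claim is therefore at most
\[
 f(u)+z+\kappa_-(1-z)^2 .
\]
This is convex in $z$, so it suffices to check the endpoints. At $z=0$ it is $f(u)+\kappa_-\le\kappa_++\kappa_-$. At $z=1-u$ it is
\[
 Q(u)=1+ru(1-u)+\kappa_-u^2 .
\]
Since $\kappa_-\ge r/4$, we have $Q'(u)\ge r(1-3u/2)\ge0$ on $[0,2/3]$. We may thus assume $u\ge2/3$. Then $\kappa_-(1+u)\ge\frac35\cdot\frac53=1$, and
\[
 Q(u)=f(u)+\kappa_-+(1-u)\{1-\kappa_-(1+u)\}\le\kappa_++\kappa_- .\qedhere
\]
\end{proof}

\begin{lemma}[Joint sensitivity bound]\label{lem:sens}
Let $r>1$. Take finitely many numbers $h_j>0$ and $\lambda_j\in[0,h_j]$, put $w_j=h_j^r/\sum_ih_i^r$, and suppose that $\phi=\sum_jw_j\lambda_j>0$. Define
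\[
 \sigma_j^+=w_j+rw_j\frac{(\lambda_j-\phi)_+}{h_j},\qquad
 \sigma_j^-=rw_j\frac{(\phi-\lambda_j)_+}{h_j}.
\]
For any index set $J$, let $Y=\|(\sigma_j^-)_{j\in J}\|_{r'}$. Then
\begin{equation}\label{eq:three}
 \max_j\sigma_j^+\le\kappa_+,\qquad Y\le\kappa_-,\qquad
 \sum_{j\notin J}\sigma_j^++Y\le\kappa_++\kappa_- .
\end{equation}
Moreover, let $\sigma_j=\sigma_j^-$ for $j\in J$ and $\sigma_j=\sigma_j^+$ otherwise. If $|J|\le N-1$, then $\|\sigma\|_q\le K_{r,p,N}$ for every $1\le p\le\infty$.
\end{lemma}

\begin{proof}
The quantities $\sigma_j^\pm$ are unchanged when all $h_j$ and $\lambda_j$ are multiplied by one constant. We may therefore assume $\sum_jh_j^r=1$, so that $w_j=h_j^r$. Since $\phi\ge w_j\lambda_j$, we have $(\lambda_j-\phi)_+\le(1-w_j)h_j$. Hence $\sigma_j^+\le f(w_j)\le\kappa_+$.

Put $\ell_j=\lambda_j/\phi$, so that $\sum_jw_j\ell_j=1$, and define
\[
 u=\sum_jw_j\min(1,\ell_j)>0,\qquad v=\sum_{j\in J}w_j(1-\ell_j)_+ .
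\]
Directly from these definitions,
\begin{equation}\label{eq:uv}
 \sum_jw_j(1-\ell_j)_+=\sum_jw_j(\ell_j-1)_+=1-u,\qquad
 \sum_{j:\,\ell_j>1}w_j\le u,\qquad
 \sum_{j\notin J}w_j\le1-v .
\end{equation}
In particular, $u+v\le1$.

\emph{The shrinking terms.} Let $\Lambda=\max_j\lambda_j\ge\phi$. Then $\min(1,\ell_j)\ge\lambda_j/\Lambda$, so $u\ge\phi/\Lambda$. An index attaining $\Lambda$ has weight at least $\Lambda^r$, so $\phi\ge\Lambda^{r+1}$. Together these give $u\ge\phi^{r/(r+1)}$, that is, $\phi\le u^{1+1/r}$. Now $\sigma_j^-=r\phi\,h_j^{r-1}(1-\ell_j)_+$ and $(r-1)r'=r$. Because $(1-\ell_j)_+\le1$,
\[
 Y=r\phi\Bigl(\sum_{j\in J}w_j(1-\ell_j)_+^{r'}\Bigr)^{1/r'}
 \le r\phi\,v^{1/r'}\le r\,u^{1+1/r}v^{1-1/r}.
\]

\emph{The other terms.} If $\ell_j>1$, then $h_j\ge\lambda_j$ gives
\[
 \frac{\lambda_j-\phi}{h_j}\le1-\frac1{\ell_j}\le u^2(\ell_j-1)+(1-u)^2 ;
\]
the gap in the last inequality is $(u\ell_j-1)^2/\ell_j$. Multiply by $w_j$, sum over these indices, and use \eqref{eq:uv}:
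\[
 \sum_jw_j\frac{(\lambda_j-\phi)_+}{h_j}\le u^2(1-u)+(1-u)^2u=u(1-u).
\]
Thus $\sum_{j\notin J}\sigma_j^+\le1-v+ru(1-u)$. Lemma~\ref{lem:scalar} now gives the last two inequalities in \eqref{eq:three}.

\emph{The $q$-norm.} For $q=\infty$, \eqref{eq:three} gives $\|\sigma\|_\infty\le\kappa_+=K_{r,1,N}$. Let $q<\infty$, and consider the list formed by $Y$ and the numbers $\sigma_j^+$, $j\notin J$. Its entries lie in $[0,\kappa_+]$ and their sum is at most $\kappa_++\kappa_-$. If two entries lie strictly between $0$ and $\kappa_+$, transfer mass from the smaller to the larger until one reaches an endpoint. By convexity, the sum of $q$th powers does not decrease. After finitely many transfers, either at most one entry is nonzero, or one entry equals $\kappa_+$ and the others sum to at most $\kappa_-$. In both cases we conclude that
\[
 \sum_{j\notin J}(\sigma_j^+)^q+Y^q\le\kappa_+^q+\kappa_-^q .
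\]
Since $1/q-1/r'=1/r-1/p$ and $|J|\le N-1$, comparison of norms gives $\|(\sigma_j^-)_{j\in J}\|_q\le\nu Y$. Using $\nu\ge1$ and $Y\le\kappa_-$, we obtain
\[
 \|\sigma\|_q^q\le\kappa_+^q+\kappa_-^q+(\nu^q-1)Y^q
 \le\kappa_+^q+\nu^q\kappa_-^q=K_{r,p,N}^q .\qedhere
\]
\end{proof}

\subsection{Integration along a matching}\label{app:path}

\begin{proof}[Proof of \eqref{eq:one-sided}]
For fixed $D,D',t$, both sides are continuous in $r\in[1,\infty)$, so we may assume $r>1$. We may also assume that at least one diagram is nonempty. Write $K=K_{r,p,N}\ge1$. Fix an optimal matching, with $W=\|c\|_p=W_p(D,D')$.

Interpolate each pair linearly, obtaining $(m_j(s),h_j(s))$ for $0\le s\le1$, with $D$ at $s=0$ and $D'$ at $s=1$. Dots denote derivatives in $s$. Then $|\dot m_j|+|\dot h_j|=c_j$, and $h_j(s)>0$ on $(0,1)$. Let $\lambda_j(s)$ and $\phi(s)$ be the tent values and the silhouette value at $t$.

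The function $\phi$ is continuous on $[0,1]$. This is clear wherever the diagram is nonempty, and at an empty endpoint it follows from $0\le\phi(s)\le\max_jh_j(s)$. Each $\lambda_j$ is piecewise linear in $s$. Outside a finite set, therefore,
\[
 \dot\phi=\sum_jw_j\Bigl\{\dot\lambda_j+r(\lambda_j-\phi)\frac{\dot h_j}{h_j}\Bigr\}.
\]
A tent value is $1$-Lipschitz in $m$, and it is nondecreasing and $1$-Lipschitz in $h$. Hence $\dot\lambda_j\le|\dot m_j|+(\dot h_j)_+$. In the notation of Lemma~\ref{lem:sens}, the $j$th summand is at most
\[
 \sigma_j^+\{|\dot m_j|+(\dot h_j)_+\}+\sigma_j^-(\dot h_j)_- .
\]
Choose $J=\{j:\dot h_j<0\text{ and }\sigma_j^->\sigma_j^+\}$, which may depend on $s$. The last display is then at most $\sigma_jc_j$, and H\"older's inequality gives $\dot\phi\le\|\sigma\|_qW$.

We claim that $|J|\le N-1$ whenever $\phi(s)>sW$. Every pair in $J$ has decreasing height, so it starts at a bar of $D$. Since $\phi$ is an average, some pair $k$ has $\lambda_k(s)\ge\phi(s)$. For this pair $\sigma_k^-=0$, so $k\notin J$. Also
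\[
 h_k(0)\ge h_k(s)-sc_k\ge\phi(s)-sW>0,
\]
so pair $k$ starts at a bar of $D$ as well. As $D\in\cD_N$, the claim follows. By Lemma~\ref{lem:sens}, outside the finite exceptional set,
\begin{equation}\label{eq:barrier}
 \phi(s)>sW\quad\Longrightarrow\quad\dot\phi(s)\le KW .
\end{equation}

Let $s_0$ be the largest $s\in[0,1]$ with $\phi(s)\le\phi(0)+sKW$. Suppose that $s_0<1$. On $(s_0,1)$ we have $\phi(s)>sKW\ge sW$. By \eqref{eq:barrier} and the mean value theorem,
\[
 \phi(1)\le\phi(s_0)+(1-s_0)KW\le\phi(0)+KW,
\]
which contradicts the choice of $s_0$. Hence $s_0=1$, and this is \eqref{eq:one-sided}.
\end{proof}

\subsection{Extremal diagrams}\label{app:extremal}

\begin{lemma}[Two-sided extremal perturbations]\label{lem:extremal}
Let $r,p,N$ be as in Theorem~\ref{thm:main}, and let $0<K'<K_{r,p,N}$, $\varepsilon>0$, and $t_0\in\mathbb R$. There are $D_-,D_\circ,D_+\in\cD_N$ such that
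\[
 W_p(D_\pm,D_\circ)\le\varepsilon,\qquad
 \pm\{\Phi_r(D_\pm)(t_0)-\Phi_r(D_\circ)(t_0)\}\ge K'\varepsilon .
\]
\end{lemma}

\begin{proof}
Take $n=1$ if $p\le r$ and $n=N-1$ otherwise, so that $\nu=n^{1/r-1/p}$. By \eqref{eq:maxima} and continuity, some $w\in(0,1)$ has $\|(f(w),\nu g(w))\|_q>K'$. By duality, there are $\xi,\eta\ge0$ with $\|(\xi,\eta)\|_p=1$ and $\xi f(w)+\eta\nu g(w)>K'$.

For $x,y\in(0,2)$, let $D(x,y)$ have one bar of height $x$ centered at $t_0$ and $n$ bars of height $yn^{-1/r}$ centered at $t_0+3$. Its silhouette at $t_0$ is $F(x,y)=x^{r+1}/(x^r+y^r)$. At $x_0=w^{1/r}$ and $y_0=(1-w)^{1/r}$,
\[
 \partial_xF=(r+1)w-rw^2=f(w),\qquad
 \partial_yF=-rx_0^{r+1}y_0^{r-1}=-g(w).
\]
For small $|s|$, set $D_s=D(x_0+s\xi,\,y_0-s\nu\eta)$. Each of the $n$ distant heights changes by $|s|\eta n^{-1/p}$, so $W_p(D_s,D_0)\le|s|$. The derivative of $\Phi_r(D_s)(t_0)$ at zero exceeds $K'$. For some small $s>0$, the triple $D_{-s},D_0,D_s$ therefore satisfies the conclusion with $s$ in place of $\varepsilon$. Dilating the filtration axis about $t_0$ by $\varepsilon/s$ multiplies both the distances and the silhouette values at $t_0$ by that factor.
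\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Applying \eqref{eq:one-sided} in both directions gives the upper bound in \eqref{eq:exact}. The pair $D_\circ,D_+$ of Lemma~\ref{lem:extremal} gives the lower bound as $K'\uparrow K_{r,p,N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $p\le r$, then $\nu=1$ for every $N$, and $\cD=\bigcup_N\cD_N$. For $p=1$ the constant is $\max(\kappa_+,\kappa_-)=\kappa_+$. For $p=r>1$ we have $(\kappa_-/\kappa_+)^{r'}=(r-1)/(r+1)$. Hence $K_{r,r}=\kappa_+\{2r/(r+1)\}^{1-1/r}$, which is the stated value.

Let $p>r$, and let $D$ be nonempty with $S=\sum_jh_j^r$. Form $D_n$ by adding $n$ bars of height $(S/n)^{1/r}$. Then $W_p(D_n,D)\le S^{1/r}n^{1/p-1/r}\to0$. The new bars carry half of the weight and their tents tend uniformly to zero. Thus $\Phi_r(D_n)\to\Phi_r(D)/2\ne\Phi_r(D)$.
\end{proof}

\subsection{H\"older bounds and general weights}\label{app:extensions}

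The lower bounds in this subsection use one family of diagrams. Let $B(H;n,h)$ consist of a bar of height $H$ centered at $t_0$ and $n$ bars of height $h\in[0,H]$ centered at $t_0+2H$, with bars of height zero omitted. Then
\begin{equation}\label{eq:family}
 \Phi_\omega\{B(H;n,h)\}(t_0)=\frac{H\omega(H)}{\omega(H)+n\omega(h)},\qquad
 W_p\{B(H;n,h),B(H;n,h')\}\le n^{1/p}|h-h'| .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:total}]
Take a $W_p$-optimal matching. If two matched bars have $c_j>\|(h_j,h_j')\|_p$, match both to the diagonal instead; this does not increase $\|c\|_p$. Afterwards every pair satisfies $c_j^k\le h_j^k+(h_j')^k$, because $k<p$. Thus $\|c\|_k^k\le2M$. By H\"older's inequality,
\[
 W_r(D,D')\le\|c\|_r\le\|c\|_k^{1-\vartheta}\|c\|_p^{\vartheta}
 \le(2M)^{(1-\vartheta)/k}W_p(D,D')^\vartheta,
\]
and \eqref{eq:critical} gives the bound.

For optimality, define $H$ by $Hn^{1/k-1/r}=(M/2)^{1/k}$. Both $B(H;n,0)$ and $B(H;n,Hn^{-1/r})$ satisfy $\sum_jh_j^k\le M$. Their distance is at most $d_n=Hn^{1/p-1/r}$, which tends to zero. Their silhouettes differ at $t_0$ by $H/2=\frac12(M/2)^{(1-\vartheta)/k}d_n^{\vartheta}$. This excludes every larger exponent.
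\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Pass from $D$ to $D'$ by changing one pair of a $W_r$-optimal matching at a time. All intermediate heights are at most $R$. It suffices to show that a change of cost $c$ alters the silhouette value at any $t$ by at most $R^{1-r}c^r$. Silhouette values lie in $[0,R]$, so we may assume $c\le R$, and then $c\le R^{1-r}c^r$. If there are no other bars, the alteration is at most $c$.

Otherwise, let the other bars have total unnormalized weight $S>0$ and silhouette value $\mu$. Let the changed bar have heights $h,h'$ and tent values $\lambda,\lambda'$, labeled so that $h\le h'$. Put $w=h^r/(S+h^r)$, and define $w'$ likewise. The difference of the two silhouette values is
\[
 w(\lambda'-\lambda)+(w'-w)(\lambda'-\mu),\qquad\text{where}\quad
 w'-w=(1-w)\frac{(h')^r-h^r}{S+(h')^r}.
\]
Let $H\le R$ be the largest of $h'$ and the other heights. Then $|\lambda'-\mu|\le H$ and $S+(h')^r\ge H^r$. Since $r<1$, also $(h')^r-h^r\le c^r$. The absolute difference is therefore at most
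\[
 wc+(1-w)H^{1-r}c^r\le R^{1-r}c^r .
\]
On $\cD_N$ a matching has at most $2N$ pairs, so $W_r^r\le(2N)^{1-r/p}W_p^r$. This proves both upper bounds.

By \eqref{eq:family}, the silhouettes of $B(R;n,0)$ and $B(R;n,h)$ differ at $t_0$ by $\{1+o(1)\}R^{1-r}nh^r$ as $h\downarrow0$. For these diagrams $W_r^r\le nh^r$ and $W_p^r\le n^{r/p}h^r$. Taking $n=N-1$ proves the optimality claims and the lower bound on the constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Suppose that $L<\infty$, so that $\rho$ is Lipschitz on bounded intervals. Interpolate a matching as in Appendix~\ref{app:path}. The silhouette value $\phi(s)$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Write $\rho_j=\rho(h_j(s))$, $S=\sum_j\rho_j^p$, and $H=\max_jh_j(s)$. Apply the definition of $L$ on $[0,H']$ and let $H'\downarrow H$. This gives $|\dot\rho_j|\le c_jL\rho(H)/H$ for almost every $s$. Since $|\lambda_j-\phi|\le H$,
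\begin{align*}
 |\dot\phi|
 &\le\frac1S\sum_j\rho_j^p|\dot\lambda_j|
    +\frac pS\sum_j\rho_j^{p-1}|\dot\rho_j|\,|\lambda_j-\phi|\\
 &\le\|c\|_\infty+\frac{pL\rho(H)}S\sum_j\rho_j^{p-1}c_j
 \le\Bigl(1+pL\frac{\rho(H)}{S^{1/p}}\Bigr)\|c\|_p
 \le(1+pL)\|c\|_p .
\end{align*}
Integration gives $K\le1+pL$.

Conversely, suppose that $K<\infty$, and fix $H>0$. By \eqref{eq:family}, the function
\[
 F_n(h)=\frac{H\omega(H)}{\omega(H)+n\omega(h)}
\]
is $Kn^{1/p}$-Lipschitz on $[0,H]$. Since $F_1\ge H/2$, the function $\omega=\omega(H)(H/F_1-1)$ is Lipschitz there. Hence $\rho$ is continuous on $[0,H]$ and locally Lipschitz on $(0,H]$.

At a point $h\in(0,H)$ where $\rho$ is differentiable, take $n=\lfloor\omega(H)/\omega(h)\rfloor\ge1$. Then $z=n\omega(h)/\omega(H)$ lies in $(1/2,1]$, and differentiation gives
\[
 K\ge n^{-1/p}|F_n'(h)|
 =p\,\frac{H\rho'(h)}{\rho(H)}\cdot\frac{z^{1-1/p}}{(1+z)^2}
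 \ge\frac{2p}9\cdot\frac{H\rho'(h)}{\rho(H)} .
\]
Integrating this bound on $\rho'\ge0$, and using continuity at zero, yields $\Lip(\rho|_{[0,H]})\le9K\rho(H)/(2pH)$. Thus $\frac29pL\le K$.
\end{proof}

\subsection{Inflated bands}\label{app:bands}

The first proof follows the argument of \citet[Theorem 12]{sd-uq}. The second is the standard two-point method, applied to the diagrams of Lemma~\ref{lem:extremal}.

\begin{proof}[Proof of Theorem~\ref{thm:inflation}]
Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold} give $\|\delta-\widetilde\delta\|_\infty\le K(Z_0+Z_1)$. Taking expectations bounds $\|\psi-\widetilde\psi\|_\infty$ by $K(\varepsilon_0+\varepsilon_1)$, which proves (i). Conditional expectations give (ii). In (iii), $C^+$ covers $\delta$ unless $C$ misses $\widetilde\delta$, or $Z_0>\varepsilon_0$, or $Z_1>\varepsilon_1$. The union of these events has probability at most $\alpha+\gamma_0+\gamma_1$.
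\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each arm, apply Lemma~\ref{lem:extremal} with $\varepsilon=\varepsilon_a$ to obtain $D_-^{(a)},D_\circ^{(a)},D_+^{(a)}$. Under both laws $P_+$ and $P_-$, give $X$ the same arbitrary distribution, let $A$ be an independent fair coin, and set $\widetilde D^a=D_\circ^{(a)}$. Under $P_\pm$, set $D^1=D_\pm^{(1)}$ and $D^0=D_\mp^{(0)}$. Then $Z_a\le\varepsilon_a$. Under $P_\pm$ all three exact targets equal one deterministic curve $\theta_\pm$, and
\[
 \theta_+(t_0)-\theta_-(t_0)\ge2K'(\varepsilon_0+\varepsilon_1).
\]
The observed sample and the new covariates have the same distribution under the two laws, and so does the band. Under this common distribution, its interval at $t_0$ contains each of $\theta_+(t_0)$ and $\theta_-(t_0)$ with probability at least $1-\alpha$. It therefore contains both with probability at least $1-2\alpha$.
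\end{proof}

\section{Scope of the results}
\label{app:scope}

All statements concern finite diagrams, the $\ell^\infty$ matching cost, and the supremum norm on curves.

\begin{center}
\begin{tabular}{p{0.36\textwidth}p{0.56\textwidth}}
\toprule
Setting & What is established\\
\midrule
$1\le p\le r$, all diagrams & Exact Lipschitz constant; Corollary~\ref{cor:threshold}.\\[2pt]
$1\le r<p$, at most $N$ bars & Exact Lipschitz constant; Theorem~\ref{thm:main}.\\[2pt]
$p>r$, all diagrams & Discontinuity at every nonempty diagram; Corollary~\ref{cor:threshold}.\\[2pt]
$1\le r<p$, bounded total persistence & Exact H\"older exponent, with a constant not claimed optimal; Proposition~\ref{prop:total}.\\[2pt]
$r<1$, bounded heights & Exact constant for $W_r^r$, and exact exponent for $W_p$ on $\cD_N$; Proposition~\ref{prop:small}.\\[2pt]
Nondecreasing weights, $p<\infty$ & Necessary and sufficient condition, with the constant determined up to an absolute factor; Theorem~\ref{thm:weights}.\\[2pt]
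TATE, CTATE, and ITTE bands & Worst-case optimal inflation, given a valid band for the approximate target and a bound on diagram error; Theorems~\ref{thm:inflation} and~\ref{thm:lower}.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
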